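# A Sharp Bandwidth Threshold for Cutting-Plane Consensus in Jointly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical processors, each of which knows one convex set in $\mathbb R^d$ through a cutting-plane oracle. The processors must find the minimal-norm maximizer of a linear cost over the intersection of their sets. The communication digraph is only jointly strongly connected, so links may be silent for arbitrarily long periods. Bürger, Notarstefano and Allgöwer stated that their cutting-plane consensus algorithm solves this problem with messages of $d(d+1)$ real numbers. We give a counterexample with a unique optimizer and a full-dimensional feasible set. We then determine how much communication the problem requires when either of these two properties holds. If messages in slot $t$ have $b(t)$ bits, a convergent deterministic algorithm exists **if and only if $b(t)\to\infty$**. However slowly $b$ grows, the residual of our algorithm is eventually at most $\exp(-N(t)/(100d))$, where $N(t)$ counts how often information can have crossed the network. With one oracle call per slot, this exponent is optimal up to an absolute constant. With a common random sequence, one bit per slot suffices for almost sure convergence.

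## I. Introduction

Processors that solve an optimization problem together need to hear from each other, directly or through relays, again and again. Joint strong connectivity asks for exactly this and places no bound on the waiting times. Most distributed optimization methods require such a bound.

The cutting-plane consensus (CPC) algorithm of Bürger, Notarstefano and Allgöwer [1] was designed to work without one. Its processors are identical and exchange at most $d$ half-spaces at a time. The correctness theorem of [1, Sec. IV] asserts that they all converge to the optimizer of minimal 2-norm. It assumes exact real-valued messages and gives no rate.

**This paper makes three contributions.**

First, we show that this theorem is false as stated. On a static ring of four processors, CPC can converge to four different infeasible points.

Second, we give a deterministic algorithm for the same networks and oracles that works with any number of bits per message tending to infinity, for example $\log\log t$. It uses no identifiers and no information about the graph. Its estimates always approach the optimal set, with residuals that decay geometrically in the number of network crossings. They converge to the minimal-norm optimizer if the optimizer is unique, if the feasible set has an interior point, or if a linear error bound holds.

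Third, we show that the bandwidth condition is necessary and that the exponent has the best possible order. We also show that common randomness reduces the required bandwidth to one bit.

**Earlier work.** Constraints consensus [2] works under joint connectivity, but it exchanges entire constraints, and a general convex set has no finite description. The methods of [3], [4] handle private constraints on time-varying digraphs, using real-valued messages and uniformly bounded connectivity intervals. Geometric rates on time-varying graphs are proved in [5], [6] for smooth, strongly convex costs without private constraints, also with real-valued messages and uniform connectivity. Cutting-plane methods with finite messages were studied for two parties in [7] and with a coordinator in [8]. We know of no earlier characterization of the bandwidth needed under joint connectivity alone.

Several of our tools are classical. The center-of-gravity method is due to Levin and Newman; see [9]. The idea of rounding a cut in coordinates adapted to the current body is taken from [8]. Vaidya [10] obtained the optimal oracle complexity with $O(d)$ stored cuts, using a different center and deletion rule. Quadratic regularization as a selection device appears in [11] and [1]. Indistinguishability arguments for anonymous networks go back to Angluin [12], and [13] distinguishes anonymous processors by their histories. Our acknowledgment scheme is a synchronizer in the sense of [14].

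The step that makes small bandwidth sufficient is to let each processor use *its own past broadcasts as its name*, and to disclose that name arbitrarily slowly.

**Outline.** Section II fixes the model. Section III contains the counterexample and a polyhedral method with finitely many possible cuts per step. Section IV presents the distributed algorithm and the main theorem. Section V gives the lower bounds, Section VI treats common randomness, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Formulation and Network Model

Processor $i\in\{1,\dots,n\}$ holds a closed convex set $\mathcal Z_i\subseteq\mathbb R^d$. All processors know $c$, and they must solve

$$\text{maximize } c^Tz\quad\text{subject to } z\in\mathcal Z:=\bigcap_{i=1}^n\mathcal Z_i. \tag{1}$$

We assume that the optimal set $\mathcal Z^*$ is nonempty. Its point of minimal norm is $z^*$, and $\gamma^*=c^Tz^*$. As in the box initialization of [1], a bound on the size of the solution is known. After scaling, $\|c\|\le1$ and $\|z^*\|<1$. Norms are Euclidean, and $\mathbb B$ is the closed unit ball.

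At a point $x\notin\mathcal Z_i$, the oracle of processor $i$ returns a unit normal $a_i(x)$ and a depth $s_i(x)>0$ with

$$a_i(x)^T(z-x)\le -s_i(x)\qquad\text{for all }z\in\mathcal Z_i. \tag{2}$$

At $x\in\mathcal Z_i$ it reports membership, and we put $s_i(x)=0$. We use the oracle assumption of [1], written for unit normals.

**Assumption 2.1 (Oracle).** If $x_k\to x$ and $s_i(x_k)\to0$, then $x\in\mathcal Z_i$.

Subgradient cuts of a finite convex constraint function satisfy this assumption, since subgradients are locally bounded. We measure accuracy by the residual

$$\operatorname{res}(x)=\max\{\gamma^*-c^Tx,\ s_1(x),\dots,s_n(x)\}.$$

Time is divided into slots $t=0,1,\dots$. In slot $t$, each processor broadcasts one string of $b(t)$ bits along its outgoing edges in a digraph $\mathcal G(t)$, and then updates its state. It does not learn who received its message or who sent the messages it receives. All processors run the same program, which may depend on $d$, $c$, the function $b$ and the slot number.

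**Assumption 2.2 (Joint Strong Connectivity).** The digraph $\bigcup_{\tau\ge t}\mathcal G(\tau)$ is strongly connected for every $t$.

Equivalently, the edges that occur infinitely often form a strongly connected digraph.

An *epoch* is a nonempty interval of slots within which every processor can reach every other along edges used in strictly increasing slots. Let $N(t)$ be the largest number of disjoint epochs in the first $t$ slots. Assumption 2.2 says exactly that $N(t)\to\infty$. On a static graph of diameter $D\ge1$, we have $N(t)=\lfloor t/D\rfloor$.

## III. Polyhedral Approximation with Few Cutting-Planes

### Failure of Basis Exchange

In CPC, a processor joins its stored half-spaces with those it receives. It computes the minimal-norm solution of the resulting linear program and keeps a basis, that is, a minimal subset with the same solution. It then queries its oracle at this solution, adds the cut if there is one, and again keeps a basis.

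Write $z=(x,y)\in\mathbb R^2$, take $c=(0,1)$, and let $\mathcal Z_i=\{f_i\le0\}$ with subgradient oracles, where

$$f_1(x,y)=\max_{0\le\theta\le1}\{2\theta y-\theta^2(1+x)\},\qquad f_2(x,y)=\max\{5x+y+1,\ y-1\},$$

$$f_3(x,y)=f_1(-x,y),\qquad f_4(x,y)=f_2(-x,y).$$

Here $\mathcal Z_1=\{y\le0,\ 2y\le1+x\}$. The unique optimizer is $(0,-1)$, and $(0,-2)$ is an interior point of $\mathcal Z$. As recommended in [1], initialize every processor with the basis $\{y\le M\}$ of the box $[-M,M]^2$.

**Proposition 3.1 (Counterexample).** For every $M\ge1$, the query points of CPC on the static ring $1\to2\to3\to4\to1$ converge to $(\frac13,0)$, $(-\frac15,0)$, $(-\frac13,0)$ and $(\frac15,0)$, respectively.

The proof in [1] uses a single $\epsilon>0$ for which every query point maximizes $c^Tz-\frac\epsilon2\|z\|^2$ over its linear constraints. Each linear program has such an $\epsilon$, but infinitely many programs need not share one. In this example, the program of processor 1 in slot $t\ge2$ requires $\epsilon\le6\cdot2^{-t}$.

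### A Finite List of Cuts

We keep up to $10d$ half-spaces and query the centroid. All polytopes below are bounded and have nonempty interior.

**Lemma 3.2.** There is an integer $Q\le(1+20d^{5/2})^d$ with the following property. To every polytope $K$ with centroid $x$ and at most $10d$ facets, one can assign polytopes $K^1,\dots,K^Q$ such that:

1. each $K^q$ has at most $10d$ facets and volume at most $e^{-1/4}\operatorname{vol}K$;
2. for every $a\ne0$ there is an index $q(a)$ with $K\cap\{z:a^T(z-x)\le0\}\subseteq K^{q(a)}$.

Processors that agree on $K$ can therefore describe a cut by its index. We organize the computation into *polls*. In a poll, every processor gives an *answer* in $\{0,\dots,Q\}$, and the *result* is the largest answer.

> **Polling Procedure.** In stage $m=1,2,\dots$, put
> $$\epsilon=\epsilon_m=e^{-2^m},\qquad J(z)=c^Tz-\epsilon\|z\|^2 .$$
>
> **(P1)** Perform an *exact* run and a *tolerant* run. Each starts from $K=[-1,1]^d$ and consists of $12d\,2^m$ polls. In each poll, let $x$ be the centroid of $K$.
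>
> - If $\|x\|>1$, everyone answers $q(x)$.
> - Otherwise processor $i$ answers $q(a_i(x))$ if it objects, and $0$ if not. It objects when $s_i(x)>0$ in the exact run, and when $s_i(x)\ge\epsilon^2$ in the tolerant run.
> - If the result is $q>0$, replace $K$ by $K^q$.
> - If the result is $0$, call $x$ *approved* and replace $K$ by $K^{q(-\nabla J(x))}$, or by $K^1$ if $\nabla J(x)=0$.
>
> The output of a run is its first approved point with the largest value of $J$, or $0$ if no point was approved.
>
> **(P2)** Use one poll to test whether the $m$th point of a fixed enumeration of $\mathbb Q^d$ lies in $\mathcal Z$.
>
> **(P3)** If the feasible points found so far in (P2) affinely span $\mathbb R^d$, publish the output of the exact run. Otherwise publish that of the tolerant run. Call the published point $y_m$.

The state of the procedure is determined by the past results, and it is well defined for every sequence of results. Each answer needs at most one oracle call.

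To select among optimizers we use any one of the following conditions.

- **(C1)** The optimizer is unique.
- **(C2)** $\mathcal Z$ has nonempty interior.
- **(C3)** There is a constant $H$ with $\operatorname{dist}(x,\mathcal Z)\le H\max_i s_i(x)$ on $\mathbb B$.

The procedure does not need to know which of them holds.

**Lemma 3.3 (Convergence).** Under Assumption 2.1, $\operatorname{dist}(y_m,\mathcal Z^*)\to0$, and $\operatorname{res}(y_m)\le\epsilon_m$ for all large $m$. Under any of (C1)–(C3), $y_m\to z^*$. Under (C2), $y_m\in\mathcal Z$ for all large $m$.

Appendix A proves the results of this section.

## IV. The Polling Consensus Algorithm

### The Distributed Algorithm

An anonymous processor cannot tell whether everyone has answered a poll. It also cannot send the poll number, which may be much too long for a message. Names resolve both difficulties.

Each processor runs a copy of the polling procedure. Its estimate $z^{[i]}(t)$ is the last point published by that copy, or $0$ if there is none. It also stores a rank $\rho$ and a *payload*

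$$p=(g,\kappa,\pi,\mu,S).$$

Here $g$ is the number of different names it knows to exist, $\kappa$ is its poll number modulo 3, and $\pi$ is the previous result. The set $S\subseteq\{1,\dots,g\}$ lists the ranks whose answers it has collected, and $\mu$ is the largest of these answers. To *enter* a poll, it updates $\kappa$ and $\pi$, sets $\mu$ to its own answer, and sets $S=\{\rho\}$. In the first poll, $\pi=0$.

Fix a prefix-free binary code for payloads. The **name** of a processor is the infinite string obtained by concatenating the codes of its payloads in successive slots. It learns at least one more bit of its name in each slot. Its **roster** $R$ is the finite, prefix-closed set of name prefixes that it has collected. The maximal strings of $R$ are its *leaves*.

Suppose $b(t)\to\infty$. Choose a starting time $t_0$ and nondecreasing integers $\ell(t)\to\infty$ such that, for $t\ge t_0$,

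$$0\le\ell(t)\le t-t_0,\qquad 2^{\ell(t)+2}+2+2\lceil\log_2(Q+1)\rceil\le b(t). \tag{3}$$

> **Polling Consensus.** Processors are idle before $t_0$. At time $t_0$, each sets $g=\rho=1$, lets $R$ contain only the empty string, and enters the first poll. In each slot $t\ge t_0$ it does the following.
>
> **(S1)** It broadcasts $(R,p)$ and receives the messages of its in-neighbors.
>
> **(S2)** It adds to $R$ all received rosters and all prefixes of its own name of length at most $\ell(t+1)$. If $R$ now has more than $g$ leaves, it *restarts*:
>
> - it sets $g$ to the number of leaves;
> - it sets $\rho$ to the lexicographic position, among the leaves, of its own prefix of length $\ell(t+1)$;
> - it resets the polling procedure, enters the first poll, and skips (S3) and (S4).
>
> **(S3)** It discards received payloads whose $g$ differs from its own. For each remaining payload $p'$ with $\kappa'=\kappa$, it sets $S\leftarrow S\cup S'$ and $\mu\leftarrow\max\{\mu,\mu'\}$.
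>
> **(S4)** If a remaining payload has $\kappa'\equiv\kappa+1\pmod 3$, it takes the largest such $\pi'$ as the result of its current poll. Otherwise, if $S=\{1,\dots,g\}$, it takes $\mu$ as the result. In either case it updates the procedure and enters the next poll.

The prefix used in (S2) is already known, by (3). It is a leaf because no roster contains a longer string.

**Communication.** With $\ell=\ell(t)$, a roster is a bit mask of length less than $2^{\ell+1}$. Since $g\le2^\ell$, each of $g$ and $S$ takes at most $2^\ell$ bits. By (3), the message fits into $b(t)$ bits, whatever the size of the network.

**Local work.** A processor makes at most one oracle call per slot. It stores $O(d)$ half-spaces and points, some counters, its roster, and the part of its name generated so far.

### Technical Analysis of the Algorithm

Fix an execution, and let $\nu\le n$ be the number of distinct names in it. Several processors may share a name. They then have the same payload at every time, so an acknowledgment from one is valid for all of them.

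**Lemma 4.1 (Naming).** Under Assumption 2.2, there is a time $t_1$ from which every processor has $g=\nu$. A processor with $g=\nu$ never restarts again, and its rank is the lexicographic position of its name among the distinct names.

Call answers and results *true* if they are those of the polling procedure executed centrally on all $n$ sets.

**Lemma 4.2 (Agreement).** At every time $t\ge t_1$, each processor has recorded only true results since its last restart and has completed at least $N(t)-t_1$ polls. The poll numbers of any two processors differ by at most one.

These lemmas lead to the main result.

**Theorem 4.3 (Correctness and Rate).** Let $b(t)\to\infty$, and let Assumptions 2.1 and 2.2 hold. Polling Consensus uses at most $b(t)$ bits per message, and every processor $i$ satisfies the following.

1. $\operatorname{dist}(z^{[i]}(t),\mathcal Z^*)\to0$.
2. Under any of (C1)–(C3), $z^{[i]}(t)\to z^*$. Under (C2), the estimates are feasible after finitely many slots.
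3. For all sufficiently large $t$,

$$\operatorname{res}\big(z^{[i]}(t)\big)\le\exp\Big(-\frac{N(t)}{100\,d}\Big). \tag{4}$$

The proofs are in Appendix B. The exponent in (4) does not depend on $b$, and it depends on the network only through $N(t)$.

## V. Limits on Bandwidth and Convergence Rate

The condition $b(t)\to\infty$ cannot be weakened, even by allowing very long messages in most slots.

**Theorem 5.1 (Necessity).** Let $d\ge1$ and $\liminf_{t\to\infty} b(t)<\infty$. For every deterministic algorithm there is an instance with four processors, satisfying Assumptions 2.1 and 2.2 and all of (C1)–(C3), on which some estimate does not converge to $z^*$. This holds even if the processors know $n$, know their own sets completely, and know that every $\mathcal G(t)$ is an undirected perfect matching.

*Proof.* Choose an integer $B$ such that $b(t)\le B$ in infinitely many slots. Let $c$ be a unit vector. Use the sets $v\mathbb B$, $0<v<1$, with the radial oracle of depth $\max\{\|x\|-v,0\}$.

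Let $\sigma_v(t)$ be the message sent in slot $t$ by a processor that holds $v\mathbb B$ and has received, in each earlier slot, exactly one message, equal to its own.

Fix $2^{B+1}+1$ radii. In each slot with $b(t)\le B$, three of them give the same message. There are finitely many triples, so some $u<v<w$ satisfy

$$\sigma_u(t)=\sigma_v(t)=\sigma_w(t)$$

on an infinite set $\mathcal T$ of slots. By passing to a subset, assume that the complement of $\mathcal T$ is also infinite.

Use the matching $\{13,24\}$ in slots of $\mathcal T$, and $\{12,34\}$ in all other slots. Assumption 2.2 holds. Give $w\mathbb B$ to processors 1 and 2. Give processors 3 and 4 the set $u\mathbb B$ in one instance and $v\mathbb B$ in another.

By induction on $t$, every processor in either instance always receives a copy of its own message. Processor 1 therefore produces the same estimates in both instances. The two optimizers are $uc$ and $vc$, so it fails in at least one. ∎

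**Remark 5.2 (The transient).** If $b(t)=o(\log t)$, no deterministic algorithm satisfies (4) from a time that is independent of the instance and the network.

To see this, fix $T$, let $B=\max_{t<T}b(t)$, and take $h=2^{B+1}+1$ equally spaced radii from $\frac14$ to $\frac34$. Some triple $u<v<w$ agrees in at least $T/h^3$ of the first $T$ slots. Use $\{13,24\}$ in every second one of these slots, $\{12,34\}$ in the other slots before $T$, and the complete graph afterwards. An interval containing both matchings is an epoch, so $N(T)\ge\lfloor T/(2h^3)\rfloor=T^{1-o(1)}$.

Processor 1 has the same estimate $z$ at time $T$ in both instances. Its residuals are at least $c^Tz-u$ and $v-c^Tz$, respectively. One of them is therefore at least $2^{-B-3}=T^{-o(1)}$, which violates (4) for large $T$.

The order $1/d$ of the exponent is optimal already for one processor, where $N(t)=t$. The next statement is the classical bound of Nemirovski and Yudin [9] (see also [17]), in a form that uses one instance for all times. Appendix C gives the proof.

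**Proposition 5.3.** Let $d\ge2$ and $n=1$. For every deterministic algorithm making one oracle call per slot, there is an instance satisfying Assumption 2.1, (C1) and (C2) such that

$$\operatorname{res}(z(t))\ge\frac{16^{-2t/(d-1)}}{96\sqrt d}\qquad\text{for all }t\ge1.$$

## VI. One-Bit Communication with Common Randomness

The graphs in Theorem 5.1 are chosen with knowledge of the messages. A shared random sequence removes this obstruction.

Let all processors observe independent, identically distributed variables $W_0,W_1,\dots$. Their law gives positive probability to every element of the disjoint union of the finite binary strings and the possible payloads.

Run Polling Consensus with $t_0=0$ and $\ell(t)=t$, replacing (S1) by the following rule. A processor sends $1$ if $W_t$ is a string in its roster or is its current payload, and $0$ otherwise. A processor that hears a $1$ treats $W_t$ as received, together with its prefixes if it is a string.

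**Theorem 6.1 (One Bit).** Fix an instance and a graph sequence satisfying Assumptions 2.1 and 2.2, independently of $(W_t)$. Almost surely, statements 1 and 2 of Theorem 4.3 hold, and $\operatorname{res}(z^{[i]}(t))\le e^{-\alpha N(t)}$ for all large $t$. The constant $\alpha>0$ depends only on $n$, $d$ and the law of $W_0$.

*Proof.* Almost surely, for every edge that occurs infinitely often and every finite string $w$, we have $W_t=w$ in infinitely many slots containing that edge. Every string in a roster therefore reaches all rosters. This is the only property of the network used for Lemma 4.1.

Since $g\le n$, the payloads range over a finite set depending only on $n$ and $d$. Given the past, an edge present in slot $t$ thus delivers its sender's payload with probability at least some $\beta>0$.

Partition time greedily into consecutive shortest epochs. Exactly $N(t)$ of them are complete at time $t$. Group them into blocks of $n^2$. Within a block, assign to each ordered pair of processors its own epoch and a connecting path of fewer than $n$ edges. With conditional probability at least $\beta^{n^3}$, all these edges deliver payloads. The block is then an epoch of the graph sequence of payload deliveries.

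By the strong law for bounded martingale differences, that sequence almost surely has at least $\beta^{n^3}N(t)/(2n^2)$ disjoint epochs by every sufficiently large time $t$. The proofs of Lemma 4.2 and Theorem 4.3 now apply with this count in place of $N(t)$. ∎

## VII. Discussion and Conclusions

Under joint strong connectivity, deterministic optimization by identical processors has a sharp bandwidth threshold. If the message length does not tend to infinity, convergence fails even for four concentric balls. If it does, the optimal order of the centralized convergence exponent is attained, with time counted in epochs.

The result has several limits. When all of (C1)–(C3) fail, we prove convergence to the optimal set but not the selection of $z^*$ asserted in [1]. The processors use the slot number, their stored names grow with time, and they compute centroids exactly. We claim no bound on their local running time. A processor that stops permanently can block the polls.

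It remains open whether messages of a fixed size suffice when the processors have only private randomness.

## Appendix

### A. Proofs of Section III

#### 1) Proof of Proposition 3.1

Consider the half-planes

$$T:\ y\le M,\qquad P:\ 5x+y+1\le0,\qquad A_j:\ y\le2^{-j}(1+x).$$

A bar denotes reflection under $x\mapsto-x$. By symmetry, processors 3 and 4 hold the reflections of the bases of processors 1 and 2.

At a point with $y>0$ and $1+x>0$, the maximum defining $f_1$ is attained only at $\theta=\min\{1,y/(1+x)\}$. The cut is then $y\le\frac\theta2(1+x)$. In particular, such a query on the boundary of $A_j$ produces $A_{j+1}$.

We claim that the bases at the start of slot $t$ are as follows.

| Slot | Processor 1 | Processor 2 |
|---|---|---|
| $0$ | $T$ | $T$ |
| $1$ | $T,\ A_1$ | $T,\ P$ |
| $2$ | $T,\ A_2$ | $A_1,\ P$ |
| $t\ge3$ | $A_t,\ \bar A_{t-2}$ | $A_{t-1},\ P$ |

In slot 0, both processors query $(0,M)$ and obtain $A_1$ and $P$, respectively. In slot 1, processor 1 has the constraints $T,A_1,\bar P$. It queries $(2M-1,M)$, where $\bar P$ is inactive, and obtains $A_2$. Its new basis is $\{T,A_2\}$.

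In slot $t\ge2$, processor 1 has $A_t,\bar A_{t-1},\bar P$, and either $T$ or $\bar A_{t-2}$. The first two constraints have the unique maximizer

$$z^{[1]}(t)=\big(\tfrac13,\ \tfrac43\,2^{-t}\big).$$

The other constraints hold strictly there. For $\bar P$, this follows from $-\frac53+\frac13+1<0$. The oracle returns $A_{t+1}$, and the new basis is $\{A_{t+1},\bar A_{t-1}\}$.

In slot $t\ge1$, processor 2 holds $P$ and receives $A_t$. These two constraints have the unique maximizer

$$z^{[2]}(t)=\Big(-\frac{1+2^{-t}}{5+2^{-t}},\ \frac{4\cdot2^{-t}}{5+2^{-t}}\Big).$$

This point has $-1<x<0$ and $0<y<1$. Hence it strictly satisfies $T$ and all $A_j,\bar A_j$ with $j<t$, and it lies in $\mathcal Z_2$. No cut is generated, and the new basis is $\{A_t,P\}$.

This proves the table by induction. The limits follow from the two formulas. ∎

#### 2) Proof of Lemma 3.2

We use four classical facts [15], [16].

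- A hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of the volume on each side (Grünbaum).
- A convex body $K$ with centroid $0$ satisfies $-K\subseteq dK$ (Minkowski–Radon).
- The largest ellipsoid $E$ in an origin-symmetric convex body $C$ satisfies $E\subseteq C\subseteq\sqrt d\,E$ (John).
- The volumes of parallel sections of a convex set form a log-concave function (Brunn).

*Rounding.* Move the centroid of $K$ to $0$, and apply the positive definite linear map that takes the John ellipsoid of $K\cap(-K)$ to $\mathbb B$. In these coordinates, $\mathbb B\subseteq K\subseteq d^{3/2}\mathbb B$.

Fix a net $v_1,\dots,v_Q$ of the unit sphere with mesh $1/(10d^{5/2})$. The usual packing bound gives $Q\le(1+20d^{5/2})^d$. Put $\xi=1/(10d)$ and

$$L^q=K\cap\{z:v_q^Tz\le\xi\}.$$

If $a$ is a unit vector and $v_q$ is a nearest net point, then $K\cap\{a^Tz\le0\}\subseteq L^q$.

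Since $-v_q\in K$, the map $z\mapsto(z-\xi v_q)/(1+\xi)$ sends $L^q$ into $K\cap\{v_q^Tz\le0\}$. Therefore

$$\operatorname{vol}L^q\le(1+\xi)^d(1-1/e)\operatorname{vol}K\le0.7\operatorname{vol}K.$$

If $L^q$ has at most $10d$ facets, set $K^q=L^q$.

*Deleting a facet.* Otherwise $L=L^q$ has $10d+1$ facets. Move its centroid to $0$. Let the facets have areas $F_j$, and let their hyperplanes have distances $h_j$ from $0$. Decomposing $L$ into pyramids gives $\sum_jh_jF_j=d\operatorname{vol}L$. Some facet thus has $hF\le\operatorname{vol}L/10$.

Let $v$ be its outer unit normal, and obtain $K^q$ by deleting its inequality. Define

$$\varphi(\tau)=\operatorname{vol}_{d-1}\big(K^q\cap\{v^Tz=\tau\}\big)/\operatorname{vol}L.$$

These sections are bounded, because the section at $0$ is nonempty and bounded. The function $\varphi$ is log-concave, with $0<\varphi(h)\le1/(10h)$ and $\int_0^h\varphi\ge1/e$.

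Since $10>e^2$, there is $\tau_0\in[0,h)$ with $\varphi(\tau_0)\ge e\,\varphi(h)$. Log-concavity gives $\varphi(\tau)\le\varphi(h)e^{-(\tau-h)/h}$ for $\tau\ge h$. Hence $\int_h^\infty\varphi\le1/10$, and

$$\operatorname{vol}K^q\le1.1\cdot0.7\operatorname{vol}K<e^{-1/4}\operatorname{vol}K.$$

A convex set with nonempty interior and finite volume is bounded. So $K^q$ is a polytope with at most $10d$ facets that contains $L^q$. Returning to the original coordinates completes the proof. ∎

#### 3) Proof of Lemma 3.3

The spanning condition in (P3) eventually holds if and only if (C2) holds. Thus, for large $m$, the point $y_m$ comes from the exact run under (C2), and from the tolerant run otherwise.

For this run we choose a ball $U$ as follows.

- Under (C2), the set $\mathcal Z\cap\mathbb B$ contains a ball $U_0$ of some radius $r>0$, because $\|z^*\|<1$. Put $U=(1-\epsilon^2)z^*+\epsilon^2U_0\subseteq\mathcal Z$.
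- Otherwise put $U=z^*+\epsilon^2\mathbb B$.

For large $m$, the ball $U$ lies in $\mathbb B$, lies within distance $2\epsilon^2$ of $z^*$, and has radius greater than $\sqrt d\,\epsilon^3$.

Every normal $a$ behind a nonzero answer at $x$ satisfies $a^T(u-x)\le0$ for all $u\in U$. For $\|x\|>1$ this follows from $U\subseteq\mathbb B$. For an objection it follows from (2), using $s_i(x)\ge\epsilon^2$ in the tolerant run. By Lemma 3.2, a poll with nonzero result removes no point of $U$ from $K$.

At the end of the run,

$$\operatorname{vol}K\le2^de^{-3d2^m}=(2\epsilon^3)^d<\operatorname{vol}U.$$

Some $u\in U$ was therefore removed at an approved point $x$. There $\nabla J(x)^T(u-x)\le0$, so concavity gives $J(u)\le J(x)\le J(y_m)$. Since $J$ is 3-Lipschitz on $\mathbb B$, we obtain $J(y_m)\ge J(z^*)-6\epsilon^2$, that is,

$$c^Ty_m-\gamma^*\ge\epsilon\big(\|y_m\|^2-\|z^*\|^2\big)-6\epsilon^2. \tag{5}$$

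Because $y_m$ is approved, $y_m\in\mathbb B$ and $s_i(y_m)<\epsilon^2$ for all $i$. Under (C2), $y_m\in\mathcal Z$. By (5) and $\|z^*\|<1$, we have $\gamma^*-c^Ty_m\le\epsilon$ for large $m$. This proves the residual bound.

By Assumption 2.1, every cluster point of $(y_m)$ is feasible, and by (5) it is optimal. The sequence is bounded, so $\operatorname{dist}(y_m,\mathcal Z^*)\to0$. This also settles (C1).

Under (C2) or (C3), we have $c^Ty_m-\gamma^*\le H\epsilon^2$, with $H=0$ under (C2). Then (5) gives

$$\|y_m\|^2\le\|z^*\|^2+(H+6)\epsilon.$$

Every cluster point is thus an optimizer of norm at most $\|z^*\|$, and so equals $z^*$. ∎

### B. Proofs of Section IV

#### 1) Proof of Lemma 4.1

Every string in a roster is a prefix of a name. Two different leaves cannot be prefixes of the same name. A roster therefore has at most $\nu$ leaves, and a processor with $g=\nu$ never restarts.

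Enlarging a roster cannot reduce its number of leaves, since distinct old leaves extend to distinct new leaves. Hence $g$ always equals the number of leaves.

Choose $\ell_0$ so that distinct names have distinct prefixes of length $\ell_0$. Since $\ell(t)\to\infty$, every processor eventually inserts its own prefix of this length. By Assumption 2.2, these prefixes reach all rosters. From then on, $g=\nu$ everywhere.

Finally, suppose a roster has $\nu$ leaves. Each leaf is a prefix of at least one name, and each of the $\nu$ names extends at most one leaf. This correspondence is therefore a bijection, and it preserves lexicographic order. The rank assigned in (S2) is consequently the position of the processor's name. If $\nu=1$, the initial rank is already correct. ∎

#### 2) Proof of Lemma 4.2

Call a processor *active* once it has $g=\nu$. Let $k_i(t)$ be its poll number when it is active, and $0$ before that. Let $\rho_i$ be its final rank. Active processors use only payloads of active processors.

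Processors with equal final ranks have equal names. Since the code is prefix-free, they have equal payloads at all times. In particular, they become active together. Afterwards, a poll number grows by at most one per slot, and each increase changes $\kappa$. They therefore enter every poll together, with the same value of $\mu$.

*Invariants.* We prove by induction on time that every active processor $i$ satisfies:

- **(I1)** Its recorded results are true, and $k_j\ge k_i-1$ for every processor $j$.
- **(I2)** Every $j$ with $\rho_j\in S_i$ has $k_j\ge k_i$. The value $\mu_i$ is the largest true answer of these processors to poll $k_i$.

At time $t_0$, either no processor is active, or $\nu=1$ and all have entered the first poll with the same answer. Both statements then hold.

Assume that they hold at the start of a slot. By (I1), active poll numbers differ by at most one. Their residues modulo 3 therefore determine their difference. So (S3) merges only payloads from the same poll, which preserves (I2).

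Suppose that $i$ completes poll $k$ in (S4). If it copies the result from a processor in poll $k+1$, then (I1) for the sender shows that the result is true and that everyone has reached poll $k$. If instead $S_i$ is full, (I2) gives the same two conclusions. Thus (I1) is preserved. It holds trivially for a processor that has just become active.

Now suppose that $i$ has just entered a poll, so that $S_i=\{\rho_i\}$. All processors of that rank enter the poll at the same time with the same $\mu$. By (I1), their recorded results are true, so their answers are true. This proves (I2) and completes the induction.

*Progress.* Suppose that all poll numbers are at least $k\ge1$ at the start of an epoch. Say that $i$ *has heard* $j$ if either $k_i>k$, or $k_i=k$ and $\rho_j\in S_i$.

Initially $j$ has heard itself, and the property persists in time. It also passes along each edge to a receiver in poll $k$. If the sender is in poll $k$, this follows from (S3). Otherwise the sender is in poll $k+1$, by (I1), and the receiver advances in (S4).

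By the end of the epoch, everyone has heard everyone. A processor still in poll $k$ would have a full set $S$ and would have advanced in (S4). So all poll numbers are at least $k+1$.

At most $t_1$ disjoint epochs begin before $t_1$. This gives at least $N(t)-t_1$ completed polls. ∎

#### 3) Proof of Theorem 4.3

The message bound was checked after the description of the algorithm.

By Lemma 4.2, for large $t$ we have $z^{[i]}(t)=y_m$, where $m=m_i(t)\to\infty$ is the last stage completed by processor $i$. Statements 1 and 2 follow from Lemma 3.3.

Stage $j$ has $24d\,2^j+1$ polls. Since stage $m+1$ is incomplete,

$$N(t)-t_1\le96d\,2^m+m+1.$$

For large $t$ this gives $N(t)\le100d\,2^m$. Hence

$$\operatorname{res}\big(z^{[i]}(t)\big)\le e^{-2^m}\le e^{-N(t)/(100d)}.\qquad∎$$

### C. Proof of Proposition 5.3

An infinite binary sequence defines nested intervals as follows. Start with $I_0=[0,1]$, and let the next bit select the second or third quarter of $I_m$ as $I_{m+1}$.

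Define $\phi$ to be $16^{-m}$ at the endpoints of $I_m$, affine between consecutive endpoints on each side, and $0$ at the common point of the intervals. Outside $I_0$, let it increase with slope of absolute value $4$.

On $I_m\setminus I_{m+1}$, the absolute slopes are $\frac{15}{8}4^{-m}$ and $\frac{15}{4}4^{-m}$. They decrease toward the common point, so $\phi$ is convex. The first $m$ bits determine its value and a subgradient at every point outside the interior of $I_m$.

Take $d-1$ such functions and put $f(x)=\max_j\phi_j(x_j)$. Maximize $y$ subject to $y+f(x)\le0$, with subgradient cuts. This instance satisfies Assumption 2.1, (C1) and (C2), and has $\gamma^*=0$.

We fix the bits in response to the queries, treating the estimate after each slot as one additional query. Repeated queries receive their earlier answers.

At a new query $(x,y)$, suppose that $m_j$ bits of sequence $j$ are fixed. At least one choice of its next bit leaves $x_j$ outside the interior of the next interval. Such a choice determines $\phi_j(x_j)\ge16^{-m_j-1}$. Any other choice gives a value at most $16^{-m_j-1}$.

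The largest possible value of $f(x)$ can therefore be forced by fixing one bit of one sequence. Fix that bit. The resulting value and subgradient are valid for every completion, and we answer the query with them. Bits that are never fixed are chosen arbitrarily.

Before the estimate $(x,y)$ at time $t$, fewer than $2t$ bits are fixed. Some $m_j$ is thus at most $2t/(d-1)$, and

$$f(x)\ge16^{-1-2t/(d-1)}.$$

For a repeated query, this bound holds from its first occurrence. The subgradients of $y+f(x)$ have norm less than $5$, so

$$f(x)\le5s_1(x,y)+(\gamma^*-y)\le6\operatorname{res}(x,y).$$

Carrying out the construction in coordinates scaled by $1/\sqrt d$ ensures $\|z^*\|<1$ and gives the stated bound. ∎
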